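# Undecidability of the recognition problem for discrete Bayesian network structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard imset can be recognized and converted into its essential graph in polynomial time. We study the corresponding question about statistical models: does a given list of conditional independence statements define a Bayesian network structure? For discrete distributions with unrestricted finite sample spaces and zero probabilities allowed, we prove that the question is undecidable. This holds even if the input consists of two acyclic directed graphs with at most two parents per node, one of them a polytree, and the only possible network is the empty graph. The construction also yields an analogue of the Adian–Rabin theorem for conditional independence structures. In contrast, whether statements with at most one conditioning variable imply complete independence can be decided in polynomial time.

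*Keywords:* Bayesian network structure; Conditional independence; Standard imset; Undecidability

## 1. Introduction

The motivation for this paper is the description of statistical models by conditional independence (CI) assumptions. Such assumptions may be stated by an expert, collected from several networks, or encoded in an integer-valued vector called a *structural imset* [14]. Before the methods developed for Bayesian networks are applied, one would like to know whether the assumptions amount to a Bayesian network and, if so, to find its essential graph.

The task has been solved for two kinds of input. Verma and Pearl [17] and Meek [13] treated a *complete* list of valid statements. Studený and Vomlel [15] gave polynomial algorithms which test whether an imset is the *standard imset* of a network and reconstruct the essential graph. These algorithms do not cover a list or an imset which describes a network only through its consequences.

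We show that no algorithm covers this case. Throughout, the variables have finitely many states, their number of states is not bounded in advance, and zero probabilities are allowed. The results are as follows.

- It is undecidable whether the intersection of two Bayesian network models is a Bayesian network model, and even whether it is the model of complete independence. Both graphs may be required to have at most two parents per node, and one of them to be a polytree (Theorem 2). Thus, the sum of two standard imsets already defeats every test at the level of models.
- Consider any class of CI structures which contains the structures of complete independence and forbids some probabilistic CI structure as a restriction. It is undecidable whether the closure of a given list belongs to the class (Theorem 3). This is an analogue of the Adian–Rabin theorem for groups [1].
- Whether a list implies complete independence is decidable in polynomial time if each statement has at most one conditioning variable. The same holds for any number of polytrees (Theorem 4). Two conditioning variables suffice for undecidability.

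The closest earlier results concern the CI implication problem. It was shown to be undecidable by Li [10] and by Kühne and Yashfe [7], and Li [11] extended this to antecedents given by two Bayesian networks. Those theorems are about a single consequence of the input, while the remaining variables may be dependent in any manner the input permits. The recognition problem requires an input for which *every* dependence, including noisy and partial ones, disappears when the encoded problem has no solution. Such an input is constructed here.

Several ingredients come from earlier work. The source of undecidability is a theorem of Bridson and Wilton [2]. Herrmann, Tsukamoto and Ziegler [6] used it to show that the existence of non-trivial solutions is undecidable for modular lattices and for database dependencies. The encoding of a group by Latin squares follows Matúš [12] and [7]. The use of copies of variables, functional dependencies and two independent families to fit a system into two networks is in the spirit of [11]. The extraction of a common random variable from two Markov chains is the classical double Markov argument [3].

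Section 2 recalls the basic concepts. In Section 3 we observe that the only candidate for the essential graph is easy to find. Section 4 translates a group into a system of functional dependencies, and Section 5 translates the system into two graphs. The undecidability results are in Section 6 and the polynomial case is in Section 7. The longer proofs are in the Appendix.

## 2. Basic concepts

### 2.1. Distributions and CI statements

Let $N$ be a finite set of variables. A *distribution over $N$* is a probability distribution on $\prod_{v\in N}\mathsf X_v$, where the $\mathsf X_v$ are arbitrary non-empty finite sets. It is a *product distribution* if the variables are mutually independent. A random variable is *determined* by others if it is almost surely a function of them.

A *CI statement* has the form $I\perp J\mid K$ with pairwise disjoint $I,J,K\subseteq N$. Its *order* is $|K|$. Given a finite list $\mathcal L$ of statements, $\mathcal P(\mathcal L)$ denotes the class of distributions satisfying all of them. The *closure* $\mathrm{cl}(\mathcal L)$ is the set of statements valid for every member of $\mathcal P(\mathcal L)$.

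A *CI structure* is a set of statements. Its *restriction* to $F\subseteq N$ consists of its statements over $F$. The structure of *complete independence* contains all statements. A *graphoid* is a semi-graphoid which satisfies the intersection rule: $I\perp J\mid K\cup L$ and $I\perp K\mid J\cup L$ imply $I\perp J\cup K\mid L$.

The following observation will be used repeatedly.

**Lemma 2.1.** *If $\xi$ is determined by $X$ and also by $Y$, and $X\perp Y\mid Z$, then $\xi$ is determined by $Z$.*

**Proof.** Given a value of $Z$, the variable $\xi$ is independent of itself, and hence constant. □

### 2.2. Graphs

For an acyclic directed graph $G$ over $N$, let $pa_G(v)$ be the set of parents of $v$. The *Bayesian network model* $\mathcal P(G)$ is the class of distributions which factorize recursively according to $G$. They satisfy all d-separation statements of $G$ [8]. In particular, a node without children is independent of all the remaining nodes given its parents.

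Fix an ordering of $N$ consistent with the arrows. Let $\mathcal L_G$ be the list which says that each node is independent of its other predecessors given its parents. By the chain rule, $\mathcal P(\mathcal L_G)=\mathcal P(G)$. A list $\mathcal L$ *defines a Bayesian network structure* if $\mathcal P(\mathcal L)=\mathcal P(G)$ for some $G$. A *polytree* is a directed graph whose underlying graph is a tree.

### 2.3. Imsets

An *imset* is an integer-valued function on the subsets of $N$. Let $\delta_A$ be the indicator of the set $A$. The *standard imset* of $G$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{v\in N}\bigl(\delta_{pa_G(v)}-\delta_{\{v\}\cup pa_G(v)}\bigr).$$

Write $h(A)$ for the entropy of the variables in $A$. Let $\mathcal P(u)$ be the class of distributions with $\sum_A u(A)\,h(A)=0$. For a structural imset $u$ this is its class of Markovian distributions [14]. The number

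$$-\sum_A u_G(A)\,h(A)=\sum_{v\in N} h\bigl(v\mid pa_G(v)\bigr)-h(N)$$

is the divergence of a distribution from the product of its conditional distributions along $G$. It is non-negative and vanishes exactly on $\mathcal P(G)$. Therefore,

$$\mathcal P(u_G)=\mathcal P(G),\qquad \mathcal P(u_G+u_H)=\mathcal P(G)\cap\mathcal P(H). \tag{1}$$

### 2.4. Group presentations

The following result is Theorem A of [2].

**Lemma 2.2** (Bridson and Wilton). *No algorithm decides, given a finite presentation of a group, whether the group has a non-trivial finite quotient.*

A *triangular presentation* consists of a finite set $S$ of generators, an element $\epsilon\in S$, and a set $R\subseteq S^3$ containing $(s,\epsilon,s)$ and $(\epsilon,s,s)$ for all $s\in S$. It presents the group

$$\Gamma=\langle\, S\mid sr=t \text{ for } (r,s,t)\in R\,\rangle .$$

Every finite presentation can be converted effectively into this form. One adds a generator $\epsilon$ for the identity, and generators for the inverses and for the initial segments of the relators.

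## 3. The candidate graph

For $T\subseteq N$ with $|T|\ge2$, the *parity distribution* on $T$ is uniform on the zero-one vectors over $T$ with an even sum, all other variables being constant. We say that $I\perp J\mid K$ *covers* $T$ if $T\subseteq I\cup J\cup K$ and $T$ meets both $I$ and $J$. The parity distribution on $T$ violates exactly the statements which cover $T$.

**Lemma 3.1.** *If $\mathcal L$ defines a Bayesian network structure, then its essential graph can be computed from $\mathcal L$ in polynomial time.*

**Proof.** Let $\mathcal P(\mathcal L)=\mathcal P(G)$. If some $v\in T$ has $T\setminus\{v\}\subseteq pa_G(v)$, the parity distribution on $T$ factorizes according to $G$. Otherwise, it violates the statement of $\mathcal L_G$ for the last node of $T$.

Thus, $a$ and $b$ are adjacent in $G$ iff no statement of $\mathcal L$ covers $\{a,b\}$. Two non-adjacent neighbors $a,b$ of $c$ form an immorality $a\to c\leftarrow b$ iff no statement covers $\{a,b,c\}$. The essential graph is obtained from the adjacencies and immoralities by the rules of [13]. □

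The proof reads off the characteristic imset [5] on sets of two and three elements. The difficulty of the recognition problem lies in verifying the candidate.

**Example 1.** For the list $a\perp b\mid c$, $\ a\perp c\mid b$, $\ b\perp c\mid a$, the candidate is the empty graph. However, three copies of one fair coin satisfy the list. Hence, it defines no Bayesian network structure.

## 4. Dependency systems

### 4.1. Definition

A *dependency system* consists of a finite ordered set $E$ of *symbols*, two subsets $B,B'\subseteq E$, and a set of *rules* $P\Rightarrow w$. Here $w\in E$ is the *conclusion* and $\emptyset\ne P\subseteq E\setminus\{w\}$ is the *premise*. We require that

- every symbol is the conclusion of some rule;
- every $w\notin B$ has a chosen *defining rule*, whose premise precedes $w$.

A *solution* is a family of finite-valued random variables $\xi_w$, $w\in E$, such that

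- the variables indexed by $B$ are mutually independent, and so are those indexed by $B'$;
- $\xi_w$ is determined by $\xi_P$ for every rule $P\Rightarrow w$.

The defining rules ensure that $\xi_B$ determines the whole solution. A solution is *trivial* if all its variables are constant.

### 4.2. The system of a presentation

Let a triangular presentation of $\Gamma$ be given. Put $W=\{a_s,b_s,c_s;\ s\in S\}$. Each $w\in W$ has two *ends*: they are $x_1,x_2$ for $a_s$, $\ x_2,x_3$ for $b_s$, and $x_1,x_3$ for $c_s$. Further, put

$$B=\{x_1,x_2,x_3,y\}\cup\{z_w;\ w\in W\},\qquad B'=\{g_1,g_2,g_3,y\}\cup\{d_w;\ w\in W\},$$

and $E=B\cup W\cup B'$. To *tie* a set of symbols means to include, for each of its elements, the rule which derives it from all the others. The rules are as follows:

- (R1) each $w\in W$ is tied with its two ends;
- (R2) the set $\{w,z_w,d_w\}$ is tied for each $w\in W$;
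- (R3) the set $\{g_i,x_i,y\}\cup\{z_w;\ w\in W\}$ is tied for $i=1,2,3$;
- (R4) $\{a_r,b_s\}\Rightarrow c_t$ for $(r,s,t)\in R$;
- (R5) $\{a_s;\ s\in S\}\Rightarrow x_1$.

The symbols are ordered so that $B$ comes first and $W$ next. The defining rules of $w$, $d_w$ and $g_i$ are those from (R1), (R2) and (R3), respectively.

Informally, (R1)–(R3) make each $w$ a Latin square on its ends, (R4) imposes the relations of $\Gamma$, and (R5) prevents $\Gamma$ from acting trivially. The symbol $y$ carries an arbitrary additional distribution.

**Lemma 4.1.**

1. *If $\Gamma$ has no non-trivial finite quotient, then every solution is trivial.*
2. *Otherwise, for every finite-valued random variable $Y$ there is a solution in which $\xi_y$ has the distribution of $Y$ up to renaming of values, $\xi_{x_1}$ is not constant, and $\xi_{B'}$ determines all the variables.*

The proof is given in Section A.1.

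### 4.3. Two modifications

First, enumerate $B'$ as $\beta_1,\dots,\beta_n$ and put $m_1=\beta_1$. For $j=2,\dots,n$, append a new symbol $m_j$ with the defining rule $\{m_{j-1},\beta_j\}\Rightarrow m_j$.

Second, replace each rule $\{p_1,\dots,p_k\}\Rightarrow w$ with $k\ge3$ by

$$\{p_1,p_2\}\Rightarrow q_2,\quad \{q_2,p_3\}\Rightarrow q_3,\quad\dots,\quad\{q_{k-1},p_k\}\Rightarrow w .$$

The $q_j$ are new symbols and these are their defining rules. They are placed just before $w$ if the original rule was defining, and at the end otherwise.

A solution of the modified system restricts to a solution of the original one, and it is trivial if that restriction is. Conversely, an original solution extends by putting $\xi_{m_j}=(\xi_{\beta_1},\dots,\xi_{\beta_j})$ and $\xi_{q_j}=(\xi_{p_1},\dots,\xi_{p_j})$. Hence, Lemma 4.1 holds for the modified system, with these values of $\xi_{m_j}$ in part 2. From now on we use the modified system, whose premises have at most two elements.

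## 5. The construction of two graphs

Let $F$ be any finite set of additional variables, possibly empty. For $w\in E$, let $P_1,\dots,P_k$, $k\ge1$, be the premises of all rules with conclusion $w$. The *leg* of $w$ is a set of new nodes

$$L_w=\{w^0,w^1,\dots,w^k,w^*\}.$$

For $P\subseteq E$, write $P^*=\{p^*;\ p\in P\}$. The set $N$ consists of all the legs, the set $F$, and further nodes $o_1,\dots,o_n$.

The first graph $G$ is given in Table 1.

**Table 1.** The parents in the graph $G$.

| Node | Parents |
|---|---|
| $w^*$ for $w\in B$ | none |
| $w^*$ for $w\notin B$ | $P^*$, where $P\Rightarrow w$ is the defining rule |
| $w^0$ | $w^*$ |
| $w^i$ for $1\le i\le k$ | $P_i^*$ |
| $o_j$ | $m_j^*$ |
| $f\in F$ | $y^*$ |

The second graph $H$ consists of

- the path $o_1\to o_2\to\dots\to o_n$;
- the path $w^*\to w^k\to\dots\to w^0\to o_j$ for $w=\beta_j\in B'$;
- the path $o_n\to w^0\to\dots\to w^k\to w^*$ for $w\notin B'$;
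- the arrow $o_n\to f$ for $f\in F$.

Only starred nodes have children in $G$, and the arrows among them respect the order of $E$. Thus, $G$ is acyclic. The graph $H$ is a polytree. In both graphs every node has at most two parents.

No two nodes are adjacent in both graphs. Indeed, every arrow of $G$ starts at a starred node, whose only neighbor in $H$ is the node $w^k$ of the same leg. The only arrow of $G$ within that leg is $w^*\to w^0$, and $k\ge1$.

The nodes of a leg need not be equal in a distribution from $\mathcal P(G)\cap\mathcal P(H)$. The next lemma says that they nevertheless interact with the other nodes through one random variable which all of them determine.

**Lemma 5.1.** *Consider a distribution in $\mathcal P(G)\cap\mathcal P(H)$. For $w\in E$, let $\xi_w$ be the conditional distribution of $N\setminus L_w$ given $L_w$, regarded as a random variable. Then $(\xi_w)_{w\in E}$ is a solution of the dependency system. If this solution is trivial, then the distribution is a product distribution.*

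The proof is given in Section A.2.

**Theorem 1.** *From a finite presentation of a group $\Gamma$ and a finite set $F$, one can compute an acyclic directed graph $G$ and a polytree $H$ over a set $N\supseteq F$. They have at most two parents per node and no common adjacency, and they satisfy the following conditions.*

1. *If $\Gamma$ has no non-trivial finite quotient, then $\mathcal P(G)\cap\mathcal P(H)$ is the class of product distributions.*
2. *Otherwise, every distribution over $F$ is a marginal of a non-product distribution in $\mathcal P(G)\cap\mathcal P(H)$. Moreover, $\mathrm{cl}(\mathcal L_G\cup\mathcal L_H)$ is not a graphoid.*

**Proof.** Product distributions factorize according to every graph. Thus, part 1 follows from Lemmas 4.1 and 5.1.

For part 2, take a solution from Lemma 4.1 in which $\xi_y$ encodes the given distribution over $F$. Give every node of $L_w$ the value $\xi_w$, give $o_j$ the value $\xi_{m_j}$, and give $f\in F$ the corresponding coordinate of $\xi_y$.

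The nodes without parents carry $\xi_B$ in $G$ and $\xi_{B'}$ in $H$, so they are mutually independent in each graph. Every other node is determined by its parents. For $H$ this uses the fact that $o_n=\xi_{B'}$ determines the whole solution. Hence, the distribution factorizes according to both graphs.

Put $w=x_1$ and $O=N\setminus L_w$. The statement $O\perp w^0\mid w^*$ holds in $\mathcal P(G)$, and $O\perp w^*\mid w^0$ holds in $\mathcal P(H)$. The intersection rule would give $O\perp\{w^0,w^*\}$. This fails in our distribution, where $w^0$ is non-constant and determined by $o_n\in O$. In particular, the distribution is not a product. □

## 6. Undecidability

### 6.1. Two networks

**Theorem 2.** *Let the input be an acyclic directed graph $G$ and a polytree $H$ over the same set, both with at most two parents per node. For distributions as in Section 2.1, each of the following questions is undecidable.*

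1. *Does $\mathcal P(G)\cap\mathcal P(H)$ consist of product distributions only?*
2. *Is $\mathcal P(G)\cap\mathcal P(H)$ a Bayesian network model?*
3. *Is there a standard imset $u$ with $\mathcal P(u)=\mathcal P(u_G+u_H)$?*
4. *Does $\mathrm{cl}(\mathcal L_G\cup\mathcal L_H)$ belong to $\mathcal K$? Here $\mathcal K$ is any fixed class of graphoids containing all structures of complete independence.*

**Proof.** Consider the graphs from Theorem 1. If $\Gamma$ has no non-trivial finite quotient, all four answers are positive. Otherwise, the answers to questions 1 and 4 are negative.

Assume in the latter case that the intersection equals $\mathcal P(D)$ for an acyclic directed graph $D$. Since it contains a non-product distribution, $D$ has two adjacent nodes $a,b$. The parity distribution on $\{a,b\}$ then belongs to $\mathcal P(G)\cap\mathcal P(H)$. By the proof of Lemma 3.1, $a$ and $b$ are adjacent in both $G$ and $H$, which is a contradiction. So the answer to question 2 is negative.

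Question 3 is equivalent to question 2 by (1). It remains to apply Lemma 2.2. □

Question 4 covers the CI structures of undirected graphs, of chain graphs under their usual interpretations, and of ancestral graphs, all of which are graphoids [9].

**Corollary 6.1.** *For lists of CI statements of order at most two, it is undecidable whether the list implies complete independence, and whether it defines a Bayesian network structure. No computable function of $|N|$ bounds the number of states needed for a non-product distribution satisfying such a list, when one exists.*

**Proof.** The statements in $\mathcal L_G\cup\mathcal L_H$ have order at most two, which gives the first claim.

For fixed sample spaces, the existence of a non-product distribution satisfying a list is a first-order sentence about real numbers, and is decidable [16]. Smaller sample spaces can be padded with states of probability zero. A computable bound would therefore decide question 1 of Theorem 2. □

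**Remark 1.** Question 3 differs from the *independence equivalence* of structural imsets [14], which is defined by a polyhedral condition and is decidable. Theorem 2 shows that no decidable relation between imsets captures the equality of their statistical models, even if one of the imsets is the standard imset of the empty graph.

### 6.2. General properties of CI structures

We say that a class $\mathcal K$ of CI structures *forbids a restriction* if there is a list $\mathcal L_0$ over some set $F$ such that $\mathrm{cl}(\mathcal L_0)$ is not the restriction to $F$ of any member of $\mathcal K$.

**Theorem 3.** *Let $\mathcal K$ contain all structures of complete independence and forbid a restriction. Then it is undecidable whether a given finite list $\mathcal L$ satisfies $\mathrm{cl}(\mathcal L)\in\mathcal K$.*

**Proof.** Apply Theorem 1 with the set $F$ from the definition, and put $\mathcal L=\mathcal L_G\cup\mathcal L_H\cup\mathcal L_0$.

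If $\Gamma$ has no non-trivial finite quotient, then $\mathrm{cl}(\mathcal L)$ is complete independence and belongs to $\mathcal K$. Otherwise, the marginals on $F$ of the members of $\mathcal P(\mathcal L)$ are exactly the members of $\mathcal P(\mathcal L_0)$. The restriction of $\mathrm{cl}(\mathcal L)$ to $F$ is then $\mathrm{cl}(\mathcal L_0)$, so $\mathrm{cl}(\mathcal L)\notin\mathcal K$. Lemma 2.2 completes the proof. □

**Example 2.** Fix an inference rule which complete independence obeys and some distribution violates, such as composition or weak transitivity. Take the statements valid for that distribution as $\mathcal L_0$. Theorem 3 shows that it is undecidable whether the closure of a list obeys the rule.

## 7. Remarks on complexity

For the question of complete independence, the order two in Corollary 6.1 cannot be lowered. Given $Z\subseteq N$ with $|Z|\ge2$, the *copy distribution* on $Z$ makes all variables in $Z$ equal to one fair coin, the others being constant.

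**Theorem 4.** *A list of CI statements of order at most one implies complete independence iff no parity distribution and no copy distribution satisfies it. This can be tested in polynomial time. It can also be tested in polynomial time whether the models of finitely many given polytrees have only product distributions in common.*

The proof is given in Section A.3.

## 8. Conclusions

We have shown that the essential graph of a list of CI statements is easy to reconstruct if it exists, while its existence is undecidable. The obstacle already appears when two sparse networks are combined.

Two features of the setting are essential to the proof. The first is that the sample spaces are not fixed, since the questions about models are decidable by [16] for fixed ones. The second is that zero probabilities are allowed. For a strictly positive distribution, the variables $\xi_w$ in Lemma 5.1 are always constant. Our construction therefore says nothing about recognition within strictly positive distributions, and we leave that question open. We also leave open whether Theorem 4 extends from complete independence to arbitrary Bayesian network structures.

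## Appendix A

### A.1. The proof of Lemma 4.1

We write $w$ for the random variable $\xi_w$. Steps I–III show that a non-trivial solution yields a non-trivial finite quotient. Step IV proves part 2.

**I. Entropies.** If $U$ is determined by $(V,Q)$ and is independent of $Q$, then

$$h(U)=h(U\mid Q)\le h(V). \tag{2}$$

Each $w\in W$ is determined by its ends, so it is independent of $z_w$. By (2), rules (R2) and (R3) give $h(z_w)\le h(d_w)$ and $h(x_i)\le h(g_i)$. The families $B$ and $B'$ are independent and $B$ determines $B'$, so

$$\sum_{w\in W}h(d_w)+\sum_{i=1}^3h(g_i)\le\sum_{w\in W}h(z_w)+\sum_{i=1}^3h(x_i).$$

Hence, $h(z_w)=h(d_w)$ and $h(x_i)=h(g_i)$.

Let $x$ be an end of $w\in W$ and let $i\in\{1,2,3\}$. Applying (2) to (R1), (R2) and (R3) in turn gives

$$h(x)\le h(w)\le h(d_w)=h(z_w)\le h(g_i)=h(x_i).$$

Each of $x_1,x_2,x_3$ is an end of some $w$. So all the $x_i$, $w$ and $z_w$ have the same entropy $\eta$. By (R3) and (2), also $h(y)\le h(g_1)=\eta$.

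If $\eta=0$, the variables in $B$ are constant and the solution is trivial. Assume $\eta>0$. If $w$ has ends $x,x'$, then (R1) gives $h(w,x)=h(x,x')=2\eta$. Thus, $w$ is independent of each of its ends.

**II. Bijections.** Let $\Omega_i$ be the support of $x_i$. Every point of $\Omega_1\times\Omega_2\times\Omega_3$ has positive probability. A variable $w$ with ends $x_i,x_j$, $i<j$, can thus be viewed as a function on $\Omega_i\times\Omega_j$.

Each level set of this function projects onto both factors, because $w$ is independent of each end. Both projections are injective by (R1). So each level set is the graph of a bijection $\Omega_i\to\Omega_j$.

It follows that all the $\Omega_i$ have the same size $q$. The level sets of $w$ partition $\Omega_i\times\Omega_j$, so they form a family $\Phi(w)$ of exactly $q$ bijections.

Let $(r,s,t)\in R$, $\varphi\in\Phi(a_r)$ and $\psi\in\Phi(b_s)$. Both $a_r$ and $b_s$ are constant on the points $(\omega,\varphi(\omega),\psi(\varphi(\omega)))$, $\omega\in\Omega_1$. By (R4), so is $c_t$. Hence,

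$$\Phi(b_s)\circ\Phi(a_r)\subseteq\Phi(c_t). \tag{3}$$

**III. The quotient.** Identify $\Omega_1,\Omega_2,\Omega_3$ with a single set $\Omega$ by means of one member of $\Phi(a_\epsilon)$ and one member of $\Phi(b_\epsilon)$. Both families then contain the identity.

Apply (3) to $(s,\epsilon,s)$ and $(\epsilon,s,s)$ and compare cardinalities. This shows that $\Phi(a_s)=\Phi(c_s)=\Phi(b_s)$. Denote this set of permutations of $\Omega$ by $\Phi_s$.

By (3), $U=\Phi_\epsilon$ is closed under composition, so it is a group of order $q$. For $\varphi\in\Phi_s$, both $U\varphi$ and $\varphi U$ are contained in $\Phi_s$, and therefore equal to it. Thus, $\Phi_s$ is an element of the finite group $\mathrm{Norm}(U)/U$, where the normalizer is taken in the symmetric group of $\Omega$. By (3) again, $s\mapsto\Phi_s$ defines a homomorphism

$$\Gamma\to\mathrm{Norm}(U)/U.$$

If it were trivial, every $a_s$ would have the same level sets as $a_\epsilon$. By (R5), $x_1$ would then be determined by $a_\epsilon$. These two variables are independent, so $\eta=0$, a contradiction. Hence, the image is a non-trivial finite quotient of $\Gamma$. This proves part 1.

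**IV. The converse.** Let $Q$ be a non-trivial finite quotient of $\Gamma$ and let $p>|Q|$ be a prime. Let $V_0$ be the space of vectors in $\mathbb F_p^Q$ whose coordinates sum to zero. The group $\Gamma$ acts linearly on $V_0\neq\{0\}$ by translation of the coordinates. A vector fixed by $\Gamma$ is constant, and hence zero because $p$ does not divide $|Q|$.

The operator $T=3\sum_{s\in S}(1-s)$ has at most $|Q|-1<p-1$ eigenvalues. Choose a non-zero $\lambda\in\mathbb F_p$ such that $1-\lambda T$ is invertible. Let $V$ be a direct sum of one or more copies of $V_0$, large enough to label the values of $Y$. On $V$ there is still no non-zero fixed vector, and $1-\lambda T$ is still invertible.

Take $x_1,x_2,x_3$ and all the $z_w$ uniform on $V$, and take $y$ in $V$ distributed as $Y$. Let all these variables be mutually independent. Put

$$a_s=x_2-sx_1,\qquad b_s=x_3-sx_2,\qquad c_s=x_3-sx_1,$$

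$$d_w=w+z_w,\qquad g_i=x_i+y+\lambda\sum_{w\in W}z_w .$$

Rules (R1)–(R3) are immediate. Rule (R4) follows from $b_s+sa_r=x_3-srx_1=c_t$. The differences $a_\epsilon-a_s=(s-1)x_1$, $s\in S$, determine $x_1$ because there is no non-zero fixed vector. This gives (R5).

It remains to treat $B'$. For fixed $y$, the map $(x,z)\mapsto(g,d)$ is an affine map between spaces of equal dimension. Consider a vector in the kernel of its linear part. The equations for the $g_i$ show that $x_1=x_2=x_3=v$, where $v=-\lambda\sum_wz_w$. The equations for the $d_w$ give $\sum_wz_w=-Tv$. Hence, $(1-\lambda T)v=0$, so $v=0$ and all $z_w=0$.

The map is therefore bijective for each $y$. Consequently, $(g,d)$ is uniform and independent of $y$. The variables in $B'$ are thus mutually independent and determine those in $B$. □

### A.2. The proof of Lemma 5.1

Put $O_w=N\setminus L_w$. The variable $\xi_w$ takes finitely many values and is determined by $L_w$. By its definition,

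$$L_w\perp O_w\mid\xi_w. \tag{4}$$

**I. Every node of $L_w$ determines $\xi_w$.** In $H$, every path from $L_w\setminus\{w^0\}$ to $O_w$ passes through $w^0$ as a non-collider. So $\xi_w$ is the conditional distribution of $O_w$ given $w^0$, and also given $(w^0,w^*)$.

In $G$, the node $w^0$ has no children and its only parent is $w^*$. Hence, $\xi_w$ is also the conditional distribution of $O_w$ given $w^*$. Thus, each of $w^0$ and $w^*$ determines $\xi_w$.

For $1\le i\le k$, the graph $H$ gives $w^0\perp w^*\mid w^i$. By Lemma 2.1, $w^i$ determines $\xi_w$ as well.

**II. Independence.** The nodes $w^*$, $w\in B$, have no parents in $G$, so they are mutually independent. By Step I, so are the variables $\xi_w$, $w\in B$. The same argument with $H$ applies to $B'$.

**III. The rules.** Consider a rule $P\Rightarrow w$ with $P=P_i$. In $G$, the node $w^i$ has no children and its parents are $P^*$. Therefore, $w^i\perp w^*\mid P^*$. By Step I and Lemma 2.1, $\xi_w$ is determined by $P^*$, and hence by $L_P=\bigcup_{p\in P}L_p$.

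We claim that

$$L_P\perp L_w\mid\xi_P. \tag{5}$$

If $P=\{p\}$, this follows from (4). If $P=\{p,p'\}$, then (4) gives

$$L_p\perp L_{p'}\cup L_w\mid\xi_p\qquad\text{and}\qquad L_{p'}\perp L_p\cup L_w\mid\xi_{p'}.$$

Since $L_p$ determines $\xi_p$ and $L_{p'}$ determines $\xi_{p'}$, weak union and decomposition yield

$$L_p\perp L_w\mid(L_{p'},\xi_p,\xi_{p'})\qquad\text{and}\qquad L_{p'}\perp L_w\mid(\xi_p,\xi_{p'}).$$

Contraction gives (5).

The variable $\xi_w$ is determined both by $L_P$ and by $L_w$. By (5) and Lemma 2.1, it is determined by $\xi_P$. Thus, we have a solution.

**IV. The trivial case.** Assume that all the $\xi_w$ are constant. By (4), each leg is independent of its complement. So the legs and the set $\{o_1,\dots,o_n\}\cup F$ form a partition of $N$ into mutually independent blocks.

Every node other than the nodes $w^0$ has all its parents in $G$ outside its own block. It is therefore independent of these parents.

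In particular, $w^1$ is independent of its parents in $G$. As it has no children in $G$, it is independent of all the remaining nodes jointly. Together with $w^0\perp w^*\mid w^1$ from $H$, this gives $w^0\perp w^*$.

Hence, every node is independent of its parents in $G$. The factorization according to $G$ reduces to the product of the one-dimensional marginals. □

### A.3. The proof of Theorem 4

**I. The criterion.** Parity and copy distributions are not products, so the condition is necessary. Observe that the copy distribution on $Z$ satisfies $I\perp J\mid K$ iff $Z$ meets $K$ whenever it meets both $I$ and $J$.

Assume that a non-product distribution satisfies $\mathcal L$ and no parity distribution does. Then every set with at least two elements is covered by a statement of $\mathcal L$. We find a copy distribution which satisfies $\mathcal L$.

Let $T$ be a set of the smallest size whose marginal is not a product, and let $I\perp J\mid K$ cover it. Put $I'=I\cap T$ and $J'=J\cap T$. If $K\subseteq T$, the marginals on $I'\cup K$ and $J'\cup K$ are products, and then so is the marginal on $T$. Hence, $K=\{k\}$ with $k\notin T$, and $T=I'\cup J'$.

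The marginals on $I'$ and $J'$ are products, so $I'$ and $J'$ are dependent. Since $I'\perp J'\mid k$, neither of them is independent of $k$. The minimality of $T$ gives $|I'|+1\ge|T|$ and $|J'|+1\ge|T|$. Thus, $|T|=2$.

Choose a pair $a,b$ with the largest mutual information $\iota(a;b)$, which is positive. A statement covering $\{a,b\}$ gives $a\perp b\mid k$ for some $k$. Therefore,

$$\iota(a;b)\le\iota(a;b,k)=\iota(a;k)\le\iota(a;b),$$

and so $a\perp k\mid b$. The conditional distribution $\xi$ of $a$ given $(b,k)$ is then determined both by $b$ and by $k$. It is not constant.

Let $Z$ be the set of variables each of which determines $\xi$. It contains $b$ and $k$. Suppose that $Z$ meets both $I$ and $J$ for a statement $I\perp J\mid K$ of $\mathcal L$. By Lemma 2.1, $K$ determines $\xi$. As $|K|\le1$, the set $K$ consists of one element of $Z$. Thus, the copy distribution on $Z$ satisfies $\mathcal L$.

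**II. The algorithm.** To search for $Z$, start from each pair in turn. While some statement has the current set meeting $I$ and $J$ but not $K$, add the element of $K$, or reject the pair if $K=\emptyset$. Every addition is forced. So a suitable $Z$ exists iff some pair is not rejected.

To search for an uncovered set, start from $A=N$ and proceed as follows.

- If $|A|\le1$, discard $A$.
- If $A$ is not covered, return it.
- Otherwise, take a statement $I\perp J\mid K$ covering $A$, and continue with both $A\cap(I\cup K)$ and $A\cap(J\cup K)$.

In the last case, every uncovered subset of $A$ lies in one of the two new sets. They are proper subsets of $A$ and share at most one element. Hence, the depth of the recursion is at most $|N|$, and the sum of $|A|-1$ over each level is at most $|N|-1$. The running time is polynomial.

**III. Polytrees.** For an arrow $u\to v$ of a polytree, let $A_{uv}$ be the set of nodes connected to $u$ after the arrow is deleted. Consider the following conditions:

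- $A_{uv}\setminus\{u\}\perp N\setminus A_{uv}\mid u$ for each arrow $u\to v$;
- for each node $v$, the sets $A_{uv}$, $u\in pa(v)$, are mutually independent.

They hold in the model of the polytree by d-separation. They can be written as polynomially many statements of order at most one.

They also imply the factorization, by induction on $|N|$. Suppose that $A_{uv}\ne\{u\}$ for some arrow. The conditions are inherited by the two smaller polytrees on $A_{uv}$ and on $(N\setminus A_{uv})\cup\{u\}$, and $u$ has no parents in the latter. The first condition glues their factorizations along $u$.

If there is no such arrow, every node with a child is a leaf, so all arrows point to one node. The second condition then gives the factorization.

Thus, the intersection of the models of given polytrees is defined by a list of order at most one and of polynomial length, to which Step II applies. □

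## References

[1] S.I. Adian, Algorithmic unsolvability of problems of recognition of certain properties of groups, Doklady Akademii Nauk SSSR 103 (1955) 533–535; M.O. Rabin, Recursive unsolvability of group theoretic problems, Annals of Mathematics 67 (1958) 172–194.

[2] M.R. Bridson, H. Wilton, The triviality problem for profinite completions, Inventiones Mathematicae 202 (2015) 839–874.

[3] I. Csiszár, J. Körner, Information Theory: Coding Theorems for Discrete Memoryless Systems, second ed., Cambridge University Press, 2011.

[4] S.A. Andersson, D. Madigan, M.D. Perlman, A characterization of Markov equivalence classes for acyclic digraphs, Annals of Statistics 25 (1997) 505–541.

[5] R. Hemmecke, S. Lindner, M. Studený, Characteristic imsets for learning Bayesian network structure, International Journal of Approximate Reasoning 53 (2012) 1336–1349.

[6] C. Herrmann, Y. Tsukamoto, M. Ziegler, On the consistency problem for modular lattices and related structures, International Journal of Algebra and Computation 26 (2016) 1573–1595.

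[7] L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465, 2022.

[8] S.L. Lauritzen, Graphical Models, Clarendon Press, 1996.

[9] S.L. Lauritzen, K. Sadeghi, Unifying Markov properties for graphical models, Annals of Statistics 46 (2018) 2251–2278.

[10] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, IEEE Transactions on Information Theory 69 (2023) 3493–3510.

[11] C.T. Li, A pair of Bayesian network structures has undecidable conditional independencies, arXiv:2405.07107, 2024.

[12] F. Matúš, Matroid representations by partitions, Discrete Mathematics 203 (1999) 169–194.

[13] C. Meek, Causal inference and causal explanation with background knowledge, in: Uncertainty in Artificial Intelligence, vol. 11, Morgan Kaufmann, 1995, pp. 403–410.

[14] M. Studený, Probabilistic Conditional Independence Structures, Springer-Verlag, 2005.

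[15] M. Studený, J. Vomlel, A reconstruction algorithm for the essential graph, International Journal of Approximate Reasoning 50 (2009) 385–413.

[16] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[17] T. Verma, J. Pearl, An algorithm for deciding if a set of observed independencies has a causal explanation, in: Uncertainty in Artificial Intelligence, vol. 8, Morgan Kaufmann, 1992, pp. 323–330.
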